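# SADDLE POINTS OF TWO-CLASS DISCRIMINATION UNDER CONVEX MOMENT BOUNDS, WITH OR WITHOUT CENTRAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that a single observation $x\in R^p$ comes from one of two populations, with prior probabilities $\pi_1,\pi_2>0$ and known means $\mu_1\ne\mu_2$. Put $\theta=\mu_2-\mu_1$ and $\pi_*=\min(\pi_1,\pi_2)$. Each population is declared either *symmetric*, meaning that its distribution is invariant under $x\mapsto2\mu_i-x$, or *free*. Let $\mathcal P_i$ be the set of distributions with mean $\mu_i$ and the declared symmetry. Given a nonempty family $\mathcal G_i$ of convex functions $g\ge0$ with $g(0)=0$, put

$$\mathcal F_i=\Big\{F_i\in\mathcal P_i:\ \int g(x-\mu_i)\,dF_i\le1\ \text{ for all }g\in\mathcal G_i\Big\},\qquad \mathcal F=\mathcal F_1\times\mathcal F_2. \tag{1.1}$$

For a symmetric population we replace each $g$ by its even part, which does not change $\mathcal F_i$. Two assumptions are made throughout:

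(A) $\sup_{g\in\mathcal G_i}g(y)<\infty$ for every $y$.

(B) $\mathcal F_i$ is uniformly integrable.

Assumption (A) plays the part of non-degeneracy, and (B) holds whenever (1.1) bounds an absolute moment of order greater than one. A covariance bound $\operatorname{Cov}F_i\preceq\Sigma_i$, with $\Sigma_i$ positive definite, corresponds to the functions $(b'y)^2/b'\Sigma_ib$, $b\neq0$. Bounds on moments of any order greater than one, sub-Gaussian bounds, and finite combinations of these are also covered.

A rule $\phi=(\phi_1,\phi_2)$ chooses population $i$ with probability $\phi_i(x)$, and $\Phi$ denotes the set of all Borel rules. The error probability and the Bayes error are

$$e(\phi,F)=\pi_1\int\phi_2\,dF_1+\pi_2\int\phi_1\,dF_2,$$

$$B(F)=\inf_{\phi\in\Phi} e(\phi,F)=\|\pi_1F_1\wedge\pi_2F_2\|=\tfrac12\big(1-\|\pi_1F_1-\pi_2F_2\|\big), \tag{1.2}$$

where $\|\cdot\|$ is the total variation norm.

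Isii and Taga [10, 11] solved this game for two free populations with given covariances. We extend their theorem to all families (1.1) satisfying (A) and (B), with neither, one or both populations symmetric. For two symmetric populations with nonsingular covariance matrices we also obtain the value and a minimax rule explicitly, for all priors and in every dimension.

**2.** We first define finitely supported pairs $G^{\alpha,z}=(G_1,G_2)$, indexed by a level $0<\alpha\le\pi_*$ and a point $z\in R^p$. They do not depend on the families $\mathcal G_i$. The unit mass at $x$ is written $\delta_x$.

(a) *Both populations free.* Put

$$\pi_iG_i=\alpha\delta_z+(\pi_i-\alpha)\delta_{z_i}. \tag{2.1}$$

(b) *One population, say the first, symmetric and the other free.* With $a=\min(\alpha,\pi_1-\alpha)$, put

$$\begin{aligned}\pi_1G_1&=a(\delta_z+\delta_{2\mu_1-z})+(\pi_1-2a)\delta_{\mu_1},\\ \pi_2G_2&=a\delta_z+(\alpha-a)\delta_{\mu_1}+(\pi_2-\alpha)\delta_{z_2}.\end{aligned} \tag{2.2}$$

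In both cases $z_i$ is chosen to give $G_i$ the mean $\mu_i$. If its coefficient vanishes, we admit only those $z$ for which the mean is already $\mu_i$.

(c) *Both populations symmetric.* Here we require $\alpha<\frac12$, and put $N=1-2\alpha$ and $u=(\pi_1,\pi_2)/N$. The point $u$ lies in the half-strip

$$S=\{(u_1,u_2):\ |u_1-u_2|\le1\le u_1+u_2\}.$$

This set is triangulated by the triangles $T(k,\epsilon)$ with vertices $(k,k)$, $(k+\epsilon_1,k)$, $(k,k+\epsilon_2)$, where $k=1,2,\dots$ and $\epsilon_i=\pm1$. Write $u=\sum_mw_m\,m$ as a convex combination of the vertices of a triangle containing it. Let

$$L_k(y)=\sum_{j=1}^k\delta_{y+(2j-k-1)\theta},\qquad L_0=0,$$

be the row of $k$ unit masses with centre $y$ and spacing $2\theta$. Put

$$\pi_iG_i=N\sum_mw_mQ_i^{m,z},\qquad Q_i^{m,z}=\begin{cases}L_{m_i}(\mu_i),&m_1\ne m_2,\\ \frac12\{L_k(z)+L_k(2\mu_i-z)\},&m=(k,k).\end{cases} \tag{2.3}$$

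Write $G\le_{cx}F$ if $\int g\,dG\le\int g\,dF$ for every convex $g:R^p\to R$. The following lemma shows that these pairs suffice for all convex moment bounds at once.

**Lemma** *(i) Every pair $G^{\alpha,z}$ belongs to $\mathcal P_1\times\mathcal P_2$ and has Bayes error at least $\alpha$.*

*(ii) If $F\in\mathcal P_1\times\mathcal P_2$ and $B(F)=\alpha>0$, there is a $z$ such that $G_i^{\alpha,z}\le_{cx}F_i$ for both $i=1,2$.*

From now on, subscripts which label a population are read modulo 2.

**Theorem 1** *Assume (A) and (B).*

*(i) There is a largest level $\alpha_0$ for which $G^{\alpha_0,z}\in\mathcal F$ for some $z$, and*

$$\max_{F\in\mathcal F}\inf_{\phi\in\Phi}e(\phi,F)=\min_{\phi\in\Phi}\sup_{F\in\mathcal F}e(\phi,F)=\alpha_0. \tag{2.4}$$

*(ii) Every such $G^{\alpha_0,z}$ forms a saddle point with a rule $\phi^*$ of the following kind. Here $q_1,q_2$ are suitable convex functions, each the sum of an affine function and a nonnegative multiple of a member of the closed convex hull of $\mathcal G_i$.*

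*In case (a), $\phi_2^*(x)=\min\{1,\max(0,b'x+c)\}$ for some $b$ and $c$.*

*In case (b), $\phi_1^*(x)=\min\{1,q_2(x-\mu_2)\}$.*

*In case (c), for any $b$ with $b'\theta=1$,*

$$\phi_2^*(x)=\begin{cases}U_1(x-\mu_1),&b'(x-\mu_1)\ge\frac12,\\ 1-U_2(\mu_2-x),&b'(x-\mu_1)<\frac12,\end{cases} \tag{2.5}$$

*where*

$$U_i(y)=1+\inf_{n\ge0}\sum_{j=0}^{n-1}\{2q_{i+j}(y+j\theta)-1\}.$$

The atoms of $G^{\alpha,z}$ are affine in $z$, and their weights do not depend on $z$. For fixed $\alpha$, the condition $G^{\alpha,z}\in\mathcal F$ is therefore a convex feasibility problem in $p$ variables.

For example, let both populations be free, with $E|b'(X-\mu_i)|^\kappa\le\sigma_i(b)^\kappa$ for all $b$, where $\kappa>1$ and $\sigma_1,\sigma_2$ are arbitrary norms. Put

$$\rho(a)=\{a+a^\kappa(1-a)^{1-\kappa}\}^{-1/\kappa},\qquad\rho(1)=0.$$

By (2.1), $G_i\in\mathcal F_i$ means that $z-\mu_i$ lies in the convex set with support function $\rho(\alpha/\pi_i)\sigma_i$. Hence $\alpha_0$ is the largest $\alpha\le\pi_*$ such that

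$$\sigma_1(b)\,\rho(\alpha/\pi_1)+\sigma_2(b)\,\rho(\alpha/\pi_2)\ge b'\theta\quad\text{for all }b. \tag{2.6}$$

For $\kappa=2$ and $t=1/\alpha$ we have $\rho(\alpha/\pi_i)=\sqrt{\pi_it-1}$. Taking $\sigma_i(b)^2=b'\Sigma_ib$ gives the values in both parts of Theorem 1 of [10]. Prescribing the covariances exactly does not alter the value, as shown at the end of Section 3. When $\kappa<2$, the variances may be infinite.

To state the explicit solution for symmetric populations, let $\Sigma_1,\Sigma_2$ be positive definite. For $k,\epsilon$ as above and $r_1,r_2\ge0$ with $r_1+r_2=1$, put

$$\Sigma(r)=r_1\pi_1\Sigma_1+r_2\pi_2\Sigma_2,\qquad s(r)=\frac1{\theta'\Sigma(r)^{-1}\theta},$$

$$h_i=kr_i(k+\epsilon_ir_i),\qquad M=k\Big\{\frac{2k^2+1}3-r_1r_2+k(\epsilon_1r_1^2+\epsilon_2r_2^2)\Big\},$$

and

$$N_0=\max_{k,\epsilon,r:\ M>0}\ \frac{\pi_1h_1+\pi_2h_2-s(r)}M. \tag{2.7}$$

We shall see that the maximum exists and that $0<N_0<1$.

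**Theorem 2** *Let $\mathcal F_i$ consist of the distributions symmetric about $\mu_i$ with covariance matrix $\preceq\Sigma_i$, where $\Sigma_i$ is positive definite $(i=1,2)$.*

*(i) If $N_0>|\pi_1-\pi_2|$, then $\alpha_0=\frac12(1-N_0)$. For any maximizer in (2.7), a minimax rule is given by (2.5) with*

$$b=s(r)\Sigma(r)^{-1}\theta,\qquad q_i(y)=\frac12+\frac{r_i(b'y)^2-h_i}{2M}. \tag{2.8}$$

*For this rule $\phi_2^*$ is a nondecreasing function of $b'x$.*

*(ii) If $N_0\le|\pi_1-\pi_2|$, then $\alpha_0=\pi_*$, and it is minimax always to choose the more probable population.*

*(iii) If the covariance matrices are required to equal $\Sigma_i$, the value is unchanged and these rules remain minimax. The maximum over $F$ in (2.4) is then to be read as a supremum. It is attained at least when $\alpha_0<\pi_*/2$.*

The maximin statement on linear discrimination in Theorem 2 of [10] extends as well. Let $\Phi_b$ consist of the two constant non-randomized rules and the rules for which $\phi_2$ is the indicator of $\{b'x>c\}$ or $\{b'x\ge c\}$ for some $c$.

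**Corollary** *In case (a) of Theorem 1, and in Theorem 2, there is a single vector $b$ such that $\sup_{F\in\mathcal F}\inf_{\phi\in\Phi_b}e(\phi,F)=\alpha_0$.*

Theorem 2 simplifies at the two extremes of separation. If

$$\beta=\min_{0<r_1<1}\frac{s(r)}{2r_1r_2}=\min_{b'\theta=1}\frac12\Big(\sqrt{\pi_1b'\Sigma_1b}+\sqrt{\pi_2b'\Sigma_2b}\Big)^2 \tag{2.9}$$

is at most $\pi_*/2$, then $\alpha_0=\beta$. For equal priors and $\Delta^2=\max_i\theta'\Sigma_i^{-1}\theta\to0$,

$$1-2\alpha_0=\frac{\Delta}{2\sqrt3}+O(\Delta^2). \tag{2.10}$$

For free populations, (2.6) gives $1-2\alpha_0\le\Delta^2/4$. Symmetry thus raises the guaranteed gain over guessing to first order in the separation.

The free problem with $p=1$, equal priors and given variances was solved by Chernoff [1]; see also Nishiyama [13]. The single common atom in (2.1) comes from [1, 10], and case (a) of the lemma is a standard use of Jensen's inequality. Later work gives bounds for several classes [5], the best non-randomized linear rules [8, 12], and sharp half-space probabilities for symmetric families [16]. Clipped linear rules occur under different constraints in Farnia and Tse [4], and van Parys and Zwart [15] study exponential rates for shifted moment classes.

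The closest predecessor of case (c) is the work of Shamai and Verdú [14] on scalar additive noise of bounded power, where the worst noise is a mixture of two lattice distributions. For $p=1$, $\pi_1=\pi_2$ and $\Sigma_1=\Sigma_2$, the value in Theorem 2 is theirs. Related one-dimensional noise problems with general costs are solved in [6, 7]. In those works the two distributions are translates of each other. Here their shapes, moment bounds and priors may all differ. To my knowledge, Theorems 1 and 2 are new apart from the special cases just named.

**3.** We prove the lemma first, and then obtain the rules from Lagrange multipliers, in the spirit of [9, 10]. Besides elementary convex analysis we use two published results.

* (Fan [2].) Let $K$ be a compact convex set, $C$ a convex set, and $\Lambda$ a real function which is concave and continuous on $K$ and convex on $C$. Then $\max_K\inf_C\Lambda=\inf_C\max_K\Lambda$.
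* (Fan, Glicksberg and Hoffman [3].) For finitely many convex $f_j:R^p\to R$, we have $\inf_z\max_jf_j(z)=\max_\lambda\inf_z\sum\lambda_jf_j(z)$, where $\lambda$ ranges over probability vectors.

*Proof of the lemma, part (i).* The masses, means and symmetries follow from the definitions. In case (a), both measures $\pi_iG_i$ dominate $\alpha\delta_z$. In case (b), both dominate $a\delta_z+(\alpha-a)\delta_{\mu_1}$, since $a\le\pi_1-\alpha$.

In case (c) we have $\|Q_1^{m,z}-Q_2^{m,z}\|=1$. Indeed, if $m_1\ne m_2$, the shorter row is the longer one with an end removed. If $m=(k,k)$, the rows $L_k(2\mu_i-z)$ differ by one step $2\theta$ and share $k-1$ atoms. Thus $\|\pi_1G_1-\pi_2G_2\|\le N$, and (1.2) applies.

*Part (ii), cases (a) and (b).* Let $\nu=\pi_1F_1\wedge\pi_2F_2$, which has mass $\alpha$. In case (a), collapse each of $\nu$ and $\pi_iF_i-\nu$ to its barycentre. This gives (2.1), and Jensen's inequality gives the ordering.

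In case (b), let a star denote reflection in $\mu_1$, and put $\nu_s=\nu\wedge\nu^*$ and $\eta=\nu-\nu_s$. By the symmetry of $F_1$,

$$\nu_s+\eta+\eta^*=\nu\vee\nu^*\le\pi_1F_1.$$

Hence $\alpha+\|\eta\|\le\pi_1$, so that $\|\eta\|\le a$. There is therefore a multiple $\sigma\le\nu_s$ of $\nu_s$ with mass $\alpha-a$. Let $z$ be the barycentre of $\nu-\sigma$, or $z=\mu_1$ if $a=0$. Collapsing $\nu-\sigma$, $\sigma$ and $\pi_2F_2-\nu$ shows that $G_2\le_{cx}F_2$.

For the symmetric distributions $G_1$ and $F_1$ it suffices to compare even convex $g$ with $g(0)=0$. The measure $\eta+(a-\|\eta\|)\delta_{\mu_1}$ has the same mass and first moment as $\nu-\sigma$. Therefore

$$\pi_1\int g(x-\mu_1)\,dG_1=2a\,g(z-\mu_1)\le2\int g(x-\mu_1)\,d\eta\le\pi_1\int g(x-\mu_1)\,dF_1 .$$

*Part (ii), case (c).* Since the means differ, $N=\|\pi_1F_1-\pi_2F_2\|>0$. There are three steps.

*Step 1: a convex function on $S$.* Fix even convex functions $g_1,g_2\ge0$, and put $l_{i,k}(y)=\int g_i\,dL_k(y)$. This is even and convex in $y$, so it is smallest at $y=0$. At the integer points of $S$ define $H(m)=\inf_z\sum_i\int g_i(x-\mu_i)\,dQ_i^{m,z}$. Explicitly,

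$$H(m)=l_{1,m_1}(0)+l_{2,m_2}(0)\quad(m_1\ne m_2),\qquad H(k,k)=\inf_y\{l_{1,k}(y)+l_{2,k}(y-\theta)\}.$$

Extend $H$ to $S$ so that it is affine on each $T(k,\epsilon)$.

We claim that $H$ is convex. It suffices to check convexity across each interior edge of the triangulation, that is,

$$\begin{aligned}H(k+1,k)+H(k-1,k)&\ge2H(k,k),\\ H(k,k+1)+H(k,k-1)&\ge2H(k,k),\\ H(k,k)+H(k+1,k+1)&\ge H(k+1,k)+H(k,k+1).\end{aligned}$$

We have the identity $L_{k+1}(0)+L_{k-1}(0)=L_k(\theta)+L_k(-\theta)$. The first two left sides therefore equal $2\{l_{1,k}(y)+l_{2,k}(y-\theta)\}$ at $y=\theta$ and $y=0$, respectively. The third inequality follows from $H(n,n)\ge l_{1,n}(0)+l_{2,n}(0)$ for $n=k,k+1$. This proves the claim.

For a nonempty finite interval $I$ of integers, let $m_i(I)$ be the number of $j\in I$ with $j\equiv i\pmod 2$. Then $m(I)\in S$, and

$$\sum_{j\in I}g_j(y+j\theta)\ge H(m(I))\quad\text{for every }y. \tag{3.1}$$

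Indeed, the left side has the form $l_{1,m_1}(y_1)+l_{2,m_2}(y_2)$, with $y_2=y_1\pm\theta$ when $m_1=m_2$. The sign is immaterial by evenness.

*Step 2: decomposition into intervals.* Let $\tilde P_i(A)=\pi_iF_i(A+\mu_i)$. Choose $b$ with $b'\theta=1$, and put $W=\{y:0\le b'y<2\}$. The sets $W+j\theta$ with $j$ odd partition $R^p$, and so do those with $j$ even. Define measures on $W$ by $\nu_j(A)=\tilde P_j(A+j\theta)$ for every integer $j$. Summing separately over even and odd $j$ gives

$$\sum_j\|\nu_{j+1}-\nu_j\|=\|\tilde P_1(\cdot+\theta)-\tilde P_2\|+\|\tilde P_2(\cdot+\theta)-\tilde P_1\|=2N.$$

The first norm is $N$ by definition. The second equals the first because both $\tilde P_i$ are symmetric about $0$.

Let $f_j$ be the density of $\nu_j$ with respect to $\bar\nu=\sum_j\nu_j$, chosen so that $\sum_jf_j=1$. For $y\in W$ and $t>0$, split the finite set $\{j:f_j(y)>t\}$ into maximal intervals. Their number is

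$$\tfrac12\sum_j\big|1\{f_{j+1}(y)>t\}-1\{f_j(y)>t\}\big|,$$

whose integral with respect to $dt\,d\bar\nu(y)$ is $N$. Thus $N^{-1}dt\,d\bar\nu(y)$, together with counting measure on these intervals, defines a probability distribution of pairs $(y,I)$. Since $f_j=\int_0^\infty1\{f_j>t\}\,dt$,

$$\sum_i\int g_i\,d\tilde P_i=N\,E\sum_{j\in I}g_j(y+j\theta).$$

Taking $g_1,g_2$ constant shows that $E\,m(I)=u$. By (3.1) and Jensen's inequality,

$$\sum_i\pi_i\int g_i(x-\mu_i)\,dF_i\ \ge\ NH(u)=\inf_z\sum_i\pi_i\int g_i(x-\mu_i)\,dG_i^{\alpha,z}. \tag{3.2}$$

The last equality holds because each triangle has only one vertex whose measures depend on $z$.

*Step 3: one point $z$ for all convex functions.* Consider the finite convex functions

$$D_{i,g}(z)=\pi_i\int g(x-\mu_i)\,d(G_i^{\alpha,z}-F_i),$$

where $g\ge0$ is even and convex and $g(x-\mu_i)$ is $F_i$-integrable. By (3.2), every convex combination of them has infimum at most $0$. By [3], so does the maximum of any finite number of them.

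If the weight $w_{(k,k)}$ is zero, these functions are constant and we are done. Otherwise $D_{1,|\cdot|}(z)\to\infty$ as $|z|\to\infty$, so every finite maximum which includes this function attains its infimum. The compact sets $\{D_{1,|\cdot|}\le0\}\cap\{D_{i,g}\le0\}$ thus have the finite intersection property, and hence a common point $z$. By symmetry, comparison of nonnegative even convex functions implies $G_i^{\alpha,z}\le_{cx}F_i$. ∎

*Proof of Theorem 1.* By (B), each $\mathcal F_i$ is tight and means are preserved under weak limits. Symmetry and the inequalities (1.1) are also preserved, so $\mathcal F$ is weakly compact. The total variation norm is weakly lower semicontinuous. Hence $B$ attains a maximum $v$ on $\mathcal F$.

For any fixed $z$, (A) shows that $\mathcal F_i$ contains the mixture of $\delta_{\mu_i}$ with a small positive proportion of $\frac12(\delta_z+\delta_{2\mu_i-z})$. Thus $v>0$. Part (ii) of the lemma now gives a pair $G^{v,z}\in\mathcal F$, and part (i) excludes any higher level. So $\alpha_0=v$. It remains to find a rule of the stated form whose error is at most $v$ throughout $\mathcal F$.

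*The multipliers.* Let $\mathcal C$ be the convex cone of pairs $P=(P_1,P_2)$ of finitely supported nonnegative measures with the declared symmetries. We shall find convex $q_i$, even for a symmetric population, such that

$$\|P_1\wedge P_2\|\le\sum_i\int q_i(x-\mu_i)\,dP_i\qquad(P\in\mathcal C), \tag{3.3}$$

$$\sum_i\pi_i\int q_i(x-\mu_i)\,dF_i\le v\qquad(F\in\mathcal F). \tag{3.4}$$

Replace $\mathcal G_i$ by its closed convex hull under locally uniform convergence. By Fatou's lemma this leaves $\mathcal F_i$ unchanged. The envelope in (A) is a finite convex function, so the members of $\mathcal G_i$ are uniformly bounded and uniformly Lipschitz on each ball. Hence $\mathcal G_i$ is compact.

The set $K$ of triples $(\lambda_0,\lambda_1g_1,\lambda_2g_2)$, with $\lambda$ a probability vector and $g_i\in\mathcal G_i$, is then compact and convex. On $K\times\mathcal C$ put

$$\Lambda=v\Big\{\lambda_0+\sum_i\frac{\lambda_i}{\pi_i}\int g_i(x-\mu_i)\,dP_i\Big\}-\|P_1\wedge P_2\|.$$

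This is affine and continuous on $K$, and convex in $P$.

Let $\mathcal C_0\subset\mathcal C$ consist of the pairs $P_i=\pi_iF_i$ with $F_i\in\mathcal P_i$. For such a pair, let $\gamma\ge1$ be the maximum over $K$ of the expression in braces. Then $\gamma^{-1}F_i+(1-\gamma^{-1})\delta_{\mu_i}\in\mathcal F_i$, whence $B(F)/\gamma\le v$. Thus $\max_K\Lambda\ge0$ on $\mathcal C_0$. By [2] we may fix a point of $K$ at which $\Lambda\ge0$ on all of $\mathcal C_0$.

Now minimize $\Lambda$ over $\mathcal C$ with the two masses prescribed and, for each free population, with $\int(x-\mu_i)\,dP_i$ prescribed. The infimum is a convex function of these finitely many data. The data defining $\mathcal C_0$ are interior to its domain, and its value there is finite and nonnegative. It therefore has a subgradient there. Hence there are affine functions $\ell_i$, constant for a symmetric population, with

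$$\Lambda\ge\sum_i\Big\{\int\ell_i(x-\mu_i)\,dP_i-\pi_i\ell_i(0)\Big\}\qquad(P\in\mathcal C).$$

Put $q_i=v\lambda_ig_i/\pi_i-\ell_i$ and $c_0=v\lambda_0+\sum_i\pi_i\ell_i(0)$. The last inequality is (3.3) with $c_0$ added on the right. Taking $P=0$ gives $c_0\ge0$, and multiplying $P$ by a factor tending to infinity gives (3.3). The left side of (3.4) is at most $v(\lambda_1+\lambda_2)-\sum_i\pi_i\ell_i(0)=v-c_0$, which proves (3.4).

*The rules.* By (3.4), it suffices to arrange that $\phi^*_{3-i}(x)\le q_i(x-\mu_i)$ for a free population, and that

$$\phi^*_{3-i}(\mu_i+y)+\phi^*_{3-i}(\mu_i-y)\le2q_i(y) \tag{3.5}$$

for a symmetric one. Taking one of the measures in (3.3) to be zero shows that $q_i\ge0$.

In case (a), the choice $P_1=P_2=\delta_x$ gives $1-q_2(x-\mu_2)\le q_1(x-\mu_1)$. Some affine function lies between this concave function and this convex one. Its truncation to $[0,1]$ is the required $\phi_2^*$.

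In case (b), only (3.5) for $i=1$ needs proof. It is (3.3) for $P_1=\delta_{\mu_1+y}+\delta_{\mu_1-y}$, with $P_2$ the restriction of $P_1$ to $\{x:q_2(x-\mu_2)<1\}$.

In case (c), take a finite interval $I$ of integers, and let $P_i$ have unit masses at $\mu_i\pm(y+j\theta)$ for $j\in I$, $j\equiv i$. The plus atoms for $j$ and $j+1$ coincide when $j$ is even, and the minus atoms coincide when $j$ is odd. So $\|P_1\wedge P_2\|\ge|I|-1$, and (3.3) gives

$$\sum_{j\in I}\{2q_j(y+j\theta)-1\}\ge-1\quad\text{for all }y,\ I. \tag{3.6}$$

We show that (3.6) and the evenness of the $q_i$ alone imply (3.5) for the rule (2.5). The $U_i$ are Borel functions satisfying

$$0\le U_i\le1,\qquad U_1(y)+U_2(\theta-y)\ge1,\qquad U_i(y)\le2q_i(y)-1+U_{3-i}(y+\theta). \tag{3.7}$$

The first relation follows from (3.6) and the choice $n=0$, and the third from the definition. For the second, evenness joins a partial sum for $U_1(y)$ and a partial sum for $U_2(\theta-y)$ into one sum $\sum_{j=-n'}^{n-1}\{2q_{1+j}(y+j\theta)-1\}$. This is at least $-1$ by (3.6).

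By the second relation, $\phi_2^*(\mu_1+y)\le U_1(y)$ and $\phi_1^*(\mu_2-y)\le U_2(y)$ for all $y$. In (3.5) we may suppose that $b'y\ge0$, and then

$$\phi_2^*(\mu_1-y)=1-U_2(y+\theta),\qquad\phi_1^*(\mu_2+y)=1-U_1(y+\theta).$$

Adding and using the third relation in (3.7) gives (3.5). ∎

*Proof of Theorem 2 (i) and (ii).* Since $r_1^2+r_2^2=1-2r_1r_2$,

$$M\ge k(2k-1)\{(k-1)/3+r_1r_2\}\ge0.$$

Moreover $M=0$ only if $k=1$ and, for some $i$, $r_i=1$ and $\epsilon_i=-1$. In that case $h_1=h_2=0$, so the quotient in (2.7) tends to $-\infty$ near such a point. As $k\to\infty$, the quotient is eventually positive and tends to zero uniformly in $r$ and $\epsilon$. Hence the maximum exists and is positive.

Apply Step 1 to $g_i(y)=r_i(b'y)^2$, where $b'\theta=1$. With $c(n)=(n^3-n)/3$ we have $l_{i,n}(y)=r_i\{c(n)+n(b'y)^2\}$. The resulting convex function $H_r$ therefore has the values

$$H_r(m)=r_1c(m_1)+r_2c(m_2)+r_1r_2\,m_1\,1\{m_1=m_2\} \tag{3.8}$$

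at the integer points. Since $c(k\pm1)-c(k)=\pm k(k\pm1)$, its restriction to $T(k,\epsilon)$ is $h_1u_1+h_2u_2-M$. By convexity,

$$H_r(u)=\max_{k,\epsilon}\,(h_1u_1+h_2u_2-M)\qquad(u\in S). \tag{3.9}$$

*Upper bound.* For the functions (2.8), relations (3.1) and (3.9) give, with $m=m(I)$,

$$\sum_{j\in I}\{2q_j(y+j\theta)-1\}\ge\frac{H_r(m)-h_1m_1-h_2m_2}M\ge-1.$$

This is (3.6), so (3.5) holds. Since $b'\Sigma(r)b=s(r)$, every $F\in\mathcal F$ satisfies

$$e(\phi^*,F)\le\frac12+\frac{s(r)-\pi_1h_1-\pi_2h_2}{2M}=\frac{1-N_0}2 .$$

In particular $N_0<1$, because $\alpha_0>0$. The constant rule of part (ii) has error $\pi_*=\frac12(1-|\pi_1-\pi_2|)$.

Each $U_i(y)$ depends only on $b'y$ and is nondecreasing for $b'y\ge0$. Both branches of (2.5) are thus nondecreasing in $b'x$, and the second relation in (3.7) excludes a downward jump between them.

*Lower bound.* Put $N=\max(N_0,|\pi_1-\pi_2|)$, $\alpha=\frac12(1-N)$ and $u=(\pi_1,\pi_2)/N$. We must find $z$ with $G^{\alpha,z}\in\mathcal F$. By (2.7) and (3.9),

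$$NH_r(u)\le s(r)\quad\text{for all }r, \tag{3.10}$$

or equivalently $NH_r(u)\,\theta\theta'\preceq\Sigma(r)$. With the weights of (2.3), put

$$c_i=\sum_mw_m\,c(m_i),\qquad\omega=k\,w_{(k,k)},\qquad A_i=u_i\Sigma_i-c_i\theta\theta'.$$

By (3.8), the matrix inequality reads $r_1A_1+r_2A_2\succeq r_1r_2\,\omega\,\theta\theta'$. The end points $r_i=1$ give $A_i\succeq0$. Dividing the corresponding quadratic forms by $r_1r_2$ and taking the infimum over $0<r_1<1$ gives

$$\sqrt{x'A_1x}+\sqrt{x'A_2x}\ge\sqrt\omega\;x'\theta\quad\text{for all }x.$$

The left side is the support function of the sum of the ellipsoids $\{y:yy'\preceq A_i\}$. Hence $\sqrt\omega\,\theta=y_1+y_2$ with $y_iy_i'\preceq A_i$. Take

$$z=\mu_1+y_1/\sqrt\omega=\mu_2-y_2/\sqrt\omega,$$

or any $z$ if $\omega=0$. From (2.3),

$$u_i\operatorname{Cov}G_i^{\alpha,z}=c_i\theta\theta'+\omega(z-\mu_i)(z-\mu_i)'\preceq u_i\Sigma_i .$$

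Thus $G^{\alpha,z}\in\mathcal F$, and the two bounds agree. ∎

*Proof of the corollary.* In each case there is a minimax rule for which $\phi_2^*$ is a nondecreasing function of some $b'x$. The formula $\phi_2^*=\int_0^11\{\phi_2^*>t\}\,dt$ represents it as a mixture of rules in $\Phi_b$. Hence $B(F)\le\inf_{\Phi_b}e(\phi,F)\le e(\phi^*,F)\le\alpha_0$. Take the supremum over $F$. ∎

*The two extremes of separation.* The two forms of (2.9) agree because $s(r)=\min_{b'\theta=1}b'\Sigma(r)b$. For $k=1$ and $\epsilon=(-1,-1)$ we have $h_1=h_2=M=r_1r_2$, so $\alpha_0\le\beta$. If $\beta\le\pi_*/2$, put $N=1-2\beta$. Then $u\in T(1,(-1,-1))$ and $NH_r(u)=2\beta r_1r_2\le s(r)$. This is (3.10), so the lower-bound construction gives $\alpha_0\ge\beta$.

For (2.10), the concavity of $s$ gives $\min_rs(r)=1/(2\Delta^2)$. The quotient in (2.7) can be positive only if $k(k+1)>2s(r)\ge\Delta^{-2}$. In that range it equals $3\{k^2-2s(r)\}/(4k^3)+O(k^{-2})$, uniformly in $r$ and $\epsilon$. The leading term is largest when $s(r)$ is smallest and $k=\sqrt3/\Delta+O(1)$, which gives (2.10).

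*Exact covariances, and proof of Theorem 2 (iii).* Let $G$ be least favourable under the bounds $\Gamma_i=\operatorname{Cov}G_i\preceq\Sigma_i$. Mix $G_i$, in proportions $1-\tau$ and $\tau$, with the normal distribution of mean $\mu_i$ and covariance $\Gamma_i+(\Sigma_i-\Gamma_i)/\tau$. The mixtures have the declared symmetries and covariances exactly $\Sigma_i$, and their Bayes error is at least $(1-\tau)\alpha_0$. Letting $\tau\to0$ shows that the value is unchanged and that the rules remain minimax, for free and symmetric populations alike.

In Theorem 2, if $\alpha_0<\pi_*/2$, then $u_1,u_2<1$, so the vertices $(1,0)$ and $(0,1)$ have positive weight. Replace the atoms $Q_1^{(1,0),z}$ and $Q_2^{(0,1),z}$ by normal distributions, possibly degenerate, which have the same centres and supply the missing covariances. The norms $\|Q_1^{m,z}-Q_2^{m,z}\|$ remain equal to $1$, so the value is attained. In the free case with $\alpha_0<\pi_*$, spreading the atoms $z_i$ of (2.1) in the same way gives a least favourable pair of the form found in [10]. ∎
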